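\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\title{Bounds for the Least Surface Area under a Minimal Width Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least surface area $\A^*$ of a convex body in $\R^3$ with minimal width one is unknown. Numerical optimization gave the values $2.9249$ (Oudet) and $2.9154$ (Antunes and Bogosel), while P\'al's planar theorem gives the lower bound $4/\sqrt3=2.309\ldots$ We prove that
\[ 2.673<\frac{40\pi}{47}\le \A^*<2.85 .\]
The lower bound combines mixed volume inequalities with a pointwise estimate of the support function. The upper bound comes from an explicit body with tetrahedral symmetry, the convex hull of four points, six circular arcs and four spherical patches. It follows that the computed shapes are not optimal, and that no body of constant width is a minimizer. The exact value of $\A^*$ remains open.
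\end{abstract}

\section{Introduction}

The minimal width $w(K)$ of a convex body $K$ is the smallest distance between two parallel hyperplanes enclosing it. A lower bound on $w(K)$ keeps the body from being small, and one may ask how small it can be. In the plane the answers are classical. The perimeter is least for sets of constant width, and by P\'al's theorem \cite{pal} the area is least for the equilateral triangle, where it equals $w^2/\sqrt3$. This article deals with the surface area $\A(K)$ in dimension three.

\begin{problem}[\bf Least area under minimal width constraint]\label{pb}
Find
\[ \A^*=\inf\{\A(K): K\subset\R^3 \text{ is a convex body},\ w(K)\ge1\}. \]
\end{problem}

The ball of diameter one has area $\pi$, and Meissner's bodies of constant width one have area $2.9341\ldots$ \cite{kw}. Oudet \cite{oudet} studied Problem \ref{pb} numerically and reached $2.9249$. Antunes and Bogosel \cite[Problem 5 and Section 6.5]{ab} expanded the support function in $250$ spherical harmonics and reached $2.9154$, with a shape resembling Oudet's. Their constraints are imposed in finitely many directions, so this value is not a certified upper bound. We know of no smaller value in the literature.

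Less is known in the other direction. Every planar projection of an admissible body has area at least $1/\sqrt3$, so Cauchy's formula gives $\A^*\ge4/\sqrt3=2.309\ldots$ This is the best general bound we are aware of. Much stronger estimates hold for bodies of constant width. They are due to Chakerian \cite{chakerian} and, recently, to Nishioka \cite{nishioka} and Jiang \cite{jiang}. They do not apply to Problem \ref{pb}, where neither the diameter nor the radii of curvature are bounded by the width.

Our purpose is to determine how far the value of \cite{ab} can be lowered. The results are the following.
\begin{itemize}
\item \emph{A lower bound}: every convex body $K\subset\R^3$ satisfies $\A(K)\ge\frac{40\pi}{47}\,w(K)^2$ (Theorem \ref{thm:lower}).
\item \emph{An explicit competitor}: there is a convex body of minimal width one with area less than $2.85$ (Theorem \ref{thm:upper}).
\item \emph{Non-optimality of constant width}: together with the bound of \cite{nishioka}, this shows that no body of constant width solves Problem \ref{pb} (Theorem \ref{thm:cw}).
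\end{itemize}
Thus the value $2.9154$ can be lowered by at least $2.2\%$ and by at most $8.3\%$.

Both proofs start from earlier ideas. The lower bound begins with a mixed volume inequality which, for bodies of constant width and together with Jung's theorem, gives Chakerian's bound. The new steps are a substitute for Jung's theorem that charges the excess width only on average, and the absorption of the resulting errors. The competitor modifies the body that Heil \cite{heil} proposed for the problem of least \emph{volume} (see also \cite{ccg}). Heil's body is the convex hull of six circular arcs and four points, and its area is about $2.93$. We move the four points inwards and restore the width with spherical patches centered at these points, like the faces of Meissner's bodies.

Section \ref{sec:support} collects the facts about support functions and mixed volumes that are needed. The lower bound is proved in Section \ref{sec:lower}. The competitor is built in Section \ref{sec:body} and its area is estimated in Section \ref{sec:area}. Section \ref{sec:applic} draws some consequences.

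\section{Support function and mixed volumes}\label{sec:support}

The material in this section is classical and can be found in \cite{schneider} and \cite{groemer}. The support function of a compact set $X\subset\R^3$ is $p_X(u)=\max_{x\in X}x\cdot u$. It is sublinear on $\R^3$. For a convex body $K$,
\[ w(K)=\min_{u\in\Sp}\big(p_K(u)+p_K(-u)\big). \]
If $p_K$ is smooth on $\Sp$, its restriction to any great circle, parametrized by arc length, satisfies $p''+p\ge0$. Bodies with smooth support function are dense for the Hausdorff metric, and $\A$ and $w$ are continuous for this metric. Each convex body has a translate for which
\begin{equation}\label{steiner}
\int_{\Sp}p_K(u)\,u\,du=0,
\end{equation}
which means that its Steiner point is the origin.

Let $B$ be the unit ball. We write $W$ for the mixed volume normalized by $W(B,B,B)=1$, and $S_K$ for the surface area measure of $K$ divided by $4\pi$.

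\begin{prop}\label{prop:mixed}
The functional $W$ is symmetric. In each argument it is Minkowski linear and nondecreasing under inclusion. It is unchanged when all three arguments are reflected in the origin. Moreover,
\[ W(K,B,B)=\frac1{4\pi}\int_{\Sp}p_K\,du,\qquad W(K,K,B)=\frac{\A(K)}{4\pi},\qquad W(K,K,X)=\int_{\Sp}p_X\,dS_K, \]
and Minkowski's inequality $W(K,K,B)^2\ge W(K,K,K)\,W(K,B,B)$ holds.
\end{prop}

See \cite[Chapters 5 and 7]{schneider}. For Lipschitz functions on $\Sp$ put
\[ \D(p,q)=\int_{\Sp}\Big(pq-\frac12\nabla p\cdot\nabla q\Big)du, \]
where $\nabla$ is the tangential gradient.

\begin{prop}\label{prop:area}
Every convex body $K\subset\R^3$ satisfies $\A(K)=\D(p_K,p_K)$.
\end{prop}

For smooth bodies see \cite{groemer}. The general case follows by approximation, since Hausdorff convergence of convex bodies implies bounded almost everywhere convergence of the gradients of their support functions.

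\section{Lower bound}\label{sec:lower}

In this section $K$ has a smooth support function $p$ satisfying \eqref{steiner}, and is scaled so that $w(K)=2$. Write
\[ p=1+f+h,\qquad f \text{ even},\qquad h\text{ odd}. \]
The width constraint says that $f\ge0$. Equivalently, the symmetric body $E=\frac12(K+(-K))$, whose support function is $1+f$, contains $B$. Set
\[ m=W(E,B,B)=1+\frac1{4\pi}\int_{\Sp}f\,du,\qquad L=\frac{47}{20}. \]

\subsection{A pointwise estimate}

The odd part of $p$ can be large only if the mean width is large. The following estimate makes this precise.

\begin{prop}\label{prop:point}
For every $u\in\Sp$,
\begin{equation}\label{point}
2+h(u)+\tfrac12f(u)\le Lm .
\end{equation}
\end{prop}

\emph{Proof:} \emph{Step 1: reduction to one variable.} For $\theta\in[0,\pi/2]$ let $F(\theta)$ and $H(\theta)$ be the means of $f$ and $h$ on the circle at angular distance $\theta$ from $u$. These functions are smooth and $F\ge0$. We have $F(0)=f(u)$, $H(0)=h(u)$ and
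\[ F'(0)=H'(0)=0,\qquad F'(\pi/2)=H(\pi/2)=0. \]
The definition of $m$ and condition \eqref{steiner} give
\[ \int_0^{\pi/2}F\sin\theta\,d\theta=m-1,\qquad \int_0^{\pi/2}H\sin\theta\cos\theta\,d\theta=0. \]
Both $1+f+h$ and $1+f-h$ are support functions. Averaging the convexity inequality over the great circles through $u$, we obtain
\begin{equation}\label{curv}
|H''+H|\le1+F''+F .
\end{equation}

Let $c=0.518$ and $k(\theta)=(\sin\theta-c)\cos\theta$. Then $k''+k=-3\sin\theta\cos\theta$, $k'(0)=1$ and $k(\pi/2)=0$. Two integrations by parts give
\[ h(u)=\int_0^{\pi/2}k\,(H''+H)\,d\theta . \]
Suppose that $M$ is $C^1$ and piecewise $C^2$, with $M\ge|k|$. By \eqref{curv}, $h(u)\le\int_0^{\pi/2}M(1+F''+F)\,d\theta$. Integrating by parts again,
\begin{equation}\label{dual}
h(u)\le\int_0^{\pi/2}M\,d\theta+M'(0)f(u)-M'(\tfrac\pi2)F(\tfrac\pi2)+\int_0^{\pi/2}(M''+M)F\,d\theta .
\end{equation}

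\emph{Step 2: choice of $M$.} Put $\theta_1=\arccos\frac35$, $\theta_2=\arccos\frac15$ and $\omega(t)=(L+3\cos t)\sin t$. Let $M=k+N$, where
\[ N(\theta)=\begin{cases}
\int_\theta^{\theta_1}\sin(t-\theta)\,\omega(t)\,dt & \text{if } 0\le\theta\le\theta_1,\\[2pt]
0&\text{if }\theta_1\le\theta\le\theta_2,\\[2pt]
\int_{\theta_2}^{\theta}\sin(\theta-t)\,\omega(t)\,dt&\text{if }\theta_2\le\theta\le\pi/2 .
\end{cases}\]
The function $N$ is nonnegative and $C^1$, and $N''+N=\omega$ on the two outer intervals. Hence $M''+M$ equals $L\sin\theta$ on these intervals and is negative on the middle one. In all cases
\begin{equation}\label{M1}
M''+M\le L\sin\theta .
\end{equation}

Clearly $M\ge k$. It remains to see that $Z=M+k=N+2k$ is nonnegative where $k\le0$, that is, on $[0,\theta_c]$ with $\theta_c=\arcsin c<\theta_1$. On this interval $\cos\theta>0.85>L/3$, so
\[ Z''+Z=(L-3\cos\theta)\sin\theta\le0 .\]
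At the endpoints, $Z(\theta_c)=N(\theta_c)\ge0$ and
\[ Z(0)=\frac L2\Big(\theta_1-\frac{12}{25}\Big)+\frac{64}{125}-2c>1.037-1.036>0, \]
where we used $\theta_1>0.927$. The interval is shorter than $\pi$, so the maximum principle for $d^2/d\theta^2+1$ gives $Z\ge0$. Thus $M\ge|k|$.

\emph{Step 3: the constants.} With the substitution $x=\cos t$ we find
\begin{align*}
M'(0)&=1-\int_{3/5}^1x(L+3x)\,dx=-0.536,\\
M'(\tfrac\pi2)&=c-1+\int_0^{1/5}\sqrt{1-x^2}\,(L+3x)\,dx\ge-0.482+0.97\cdot0.53>0 .
\end{align*}
Since $1-\sqrt{1-x^2}\le0.51x^2$ on $[0,\frac15]$, Fubini's theorem gives
\begin{align*}
\int_0^{\pi/2}M\,d\theta&=\frac12-c+\int_{3/5}^1(1-x)(L+3x)\,dx+\int_0^{1/5}\big(1-\sqrt{1-x^2}\big)(L+3x)\,dx\\
&\le-0.018+0.364+0.004=L-2 .
\end{align*}
Inserting these bounds and \eqref{M1} in \eqref{dual}, and using $F\ge0$, we get
\[ h(u)\le L-2-\tfrac12f(u)+L(m-1), \]
which is \eqref{point}. \hfill$\square$

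\subsection{The area inequality}

We now integrate \eqref{point} against the surface area measure.

\begin{thm}\label{thm:lower}
Every convex body $K\subset\R^3$ satisfies
\[ \A(K)\ge\frac{40\pi}{47}\,w(K)^2 .\]
\end{thm}

\emph{Proof:} By approximation, translation and scaling we may assume that $K$ is as at the beginning of this section. Put $s=W(K,K,B)$, the total mass of $S_K$. We must show that $Ls\ge2$.

Define $x$ by $W(E,E,B)=xm$. Since $B\subset E$, we have $x\ge1$, and also
\[ W(K,-K,B)\le W(K,-K,E)=\tfrac12W(K,-K,K)+\tfrac12W(K,-K,-K)=W(K,K,-K). \]
Expanding $W(E,E,B)$ gives $2xm=s+W(K,-K,B)$. Therefore
\begin{equation}\label{chak}
2xm\le\int_{\Sp}\big(1+p(-u)\big)\,dS_K(u).
\end{equation}
Property \ref{prop:point}, applied at $-u$, gives $1+p(-u)\le Lm+\frac12f(u)$. Hence
\begin{equation}\label{main}
2xm\le Lms+\frac12\int_{\Sp}f\,dS_K .
\end{equation}

Suppose first that $x\ge2$. Adding \eqref{point} at $u$ and at $-u$ shows that $\frac12f\le Lm$. Then \eqref{main} gives $2xm\le2Lms$, so $Ls\ge2$.

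Suppose now that $1\le x\le2$. Expanding in the first two arguments,
\begin{align*}
W(E,E,E)-W(E,E,B)={}&\tfrac12\big[W(K,K,E)-W(K,K,B)\big]\\
&+\tfrac12\big[W(K,-K,E)-W(K,-K,B)\big].
\end{align*}
The first bracket equals $\int f\,dS_K$ and the second is nonnegative. Minkowski's inequality gives $W(E,E,E)\le x^2m$. Thus $\frac12\int f\,dS_K\le(x^2-x)m$, and \eqref{main} yields
\[ Ls\ge3x-x^2=2+(x-1)(2-x)\ge2 .\]
This completes the proof. \hfill$\square$

\begin{rem}\rm
Inequality \eqref{chak} holds for any position of the origin. If $K$ has constant width $2$, then $x=m=1$, and by Jung's theorem some translate of $K$ has $p\le\sqrt{3/2}$. This gives $s\ge2(\sqrt6-2)$, which is equivalent to the volume bound of Chakerian \cite{chakerian}.
\end{rem}

\section{Construction of the competitor}\label{sec:body}

\subsection{Symmetry and coordinates}

Let $G$ be the symmetry group of the regular tetrahedron. It consists of the $24$ maps that permute the coordinates $(x_1,x_2,x_3)$ and change an even number of signs. From now on points are written in the orthonormal coordinates
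\[ (\xi,\eta,z)=\Big(\frac{x_1+x_2}{\sqrt2},\frac{x_1-x_2}{\sqrt2},x_3\Big). \]
A fundamental chamber of the reflection group $G$ is the cone
\[ \mathcal C=\{x_3\ge x_1\ge|x_2|\}=\{\xi\ge0,\ \eta\ge0,\ \xi+\eta\le\sqrt2\,z\}. \]
Let $\Pi$ be the mirror plane $\xi+\eta=\sqrt2\,z$. The group $G$ permutes the scalar products of a point with the four vertices of the tetrahedron, so the rearrangement inequality gives
\begin{equation}\label{chamber}
u\cdot\sigma x\le u\cdot x\qquad(u,x\in\mathcal C,\ \sigma\in G).
\end{equation}
Equality holds only if $\sigma x$ lies in the orbit of $x$ under the stabilizer of $u$. In particular, for a compact set $X\subset\mathcal C$, the support function of $\operatorname{conv}(GX)$ equals $p_X$ on $\mathcal C$.

For $u=(\xi,\eta,z)$ put $\tilde u=(\eta,\xi,z)$. This map preserves $\mathcal C$, and $\tilde u$ lies in the $G$-orbit of $-u$. The width of a $G$-invariant body in the direction $u$ is therefore $p(u)+p(\tilde u)$.

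The spherical triangle $\Omega=\mathcal C\cap\Sp$ is parametrized by
\[ u=(\cos\beta\sin\phi,\ \sin\beta,\ \cos\beta\cos\phi),\qquad 0\le\phi\le\arctan\sqrt2,\quad0\le\beta\le\beta_*(\phi), \]
where
\[ \beta_*=\arctan\tau,\qquad \tau(\phi)=\sqrt2\cos\phi-\sin\phi . \]
The side $\beta=\beta_*$ lies in $\Pi$. We also use
\[ y=-\tau'=\sqrt2\sin\phi+\cos\phi,\qquad r=\sqrt{1+\tau^2}=\sqrt{4-y^2},\]
which satisfy $y'=\tau$ and $r'=-\tau y/r$.

\subsection{Arcs and vertices}

Set
\[ b=0.38,\qquad a=\sqrt2\,b,\qquad v=(a,0,b),\qquad \ell=\sqrt{a^2+0.88^2-1}=\sqrt{0.0632}. \]
The orbit of $v$ is the vertex set of a regular tetrahedron. Let $\phi_1<\phi_2$ be the two solutions in $(0,\pi/2)$ of
\begin{equation}\label{phi12}
a\sin\phi+0.88\cos\phi=1 .
\end{equation}
Their sines are $(a\mp0.88\,\ell)/1.0632$. Numerically,
\[ \ell\approx0.251396,\qquad\phi_1\approx0.301946,\qquad\phi_2\approx0.794530>\pi/4 . \]
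Here and in Section \ref{sec:area}, the sign $\approx$ means that the error is below $10^{-6}$.

Let $\Gamma$ be the plane convex curve formed by the arc
\[ (\sin\phi,\ 0,\ \cos\phi-\tfrac12),\qquad0\le\phi\le\phi_1, \]
and the segment from its endpoint to $v$. By \eqref{phi12} this segment is tangent to the arc, and its length is $\ell$. Since $\tau>1$ on $[0,\phi_1]$ and $v\in\Pi$, we have $\Gamma\subset\mathcal C$. Define
\[ K_0=\operatorname{conv}(G\Gamma). \]
This is the convex hull of six arcs of radius one and four points. On $\Omega$ its support function is
\[ p_0=p_\Gamma=g(\phi)\cos\beta,\qquad
g(\phi)=\begin{cases}1-\frac12\cos\phi&\text{if }\phi\le\phi_1,\\ a\sin\phi+b\cos\phi&\text{if }\phi\ge\phi_1.\end{cases} \]

\subsection{Spherical patches}

The body $K_0$ is too thin between a vertex and the opposite face. The deficit is measured on $\Omega$ by
\[ q(u)=1-p_0(u)-\tilde v\cdot u=1-a\sin\beta-\gamma(\phi)\cos\beta,\qquad\gamma=g+b\cos\phi . \]
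The function $\gamma$ equals $1-0.12\cos\phi$ for $\phi\le\phi_1$, and $b(\sqrt2\sin\phi+2\cos\phi)$ for $\phi\ge\phi_1$. It is therefore increasing as long as $\tan\phi\le1/\sqrt2$. This condition holds at every point of $\Omega$ with $\xi\le\eta$, and in particular whenever $\beta\ge\phi_2$. At such points $\gamma\ge0.88$, so \eqref{phi12} gives
\begin{equation}\label{qneg}
q(u)\le0\qquad\text{if }\xi\le\eta\text{ and }\phi_1\le\beta\le\phi_2 .
\end{equation}
Define
\[ U=\{u\in\Omega:\ \beta>\phi_2,\ q(u)>0\},\qquad \Sigma=\{u-\tilde v:\ u\in\overline U\},\qquad K_1=\operatorname{conv}\big(G(\Gamma\cup\Sigma)\big). \]
The set $\Sigma$ lies on the unit sphere centered at the vertex $-\tilde v$. It is contained in $\mathcal C$, because $\sin\phi_2>a$ and $\tilde v$ lies on both planes $\{\xi=0\}$ and $\Pi$. Let $\psi$ be the function equal to $q$ on $U$ and to $0$ on $\Omega\setminus U$.

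\begin{prop}\label{prop:supp}
On $\Omega$ the support function of $K_1$ is $p_1=p_0+\psi$.
\end{prop}

\emph{Proof:} By \eqref{chamber}, $p_1=\max(p_0,p_\Sigma)$ on $\Omega$. If $u\in U$, then $p_\Sigma(u)=1-\tilde v\cdot u=p_0(u)+q(u)$, as required.

Now let $u\in\Omega\setminus U$ and $u'\in U$. We must show that $j(u)\ge0$, where $j$ is the sublinear function
\[ j(x)=p_\Gamma(x)-(u'-\tilde v)\cdot x .\]
On $\Omega$ we have $j(x)=1-u'\cdot x-q(x)$, so $j(u')<0$. The geodesic arc from $u'$ to $u$ lies in $\Omega$. Let $u_0$ be its first point outside $U$. By continuity and by \eqref{qneg} with $\beta=\phi_2$, we have $q(u_0)=0$, and so $j(u_0)\ge0$. Write $u_0=\alpha'u'+\alpha u$ with $\alpha'\ge0$ and $\alpha>0$. Then $\alpha j(u)\ge j(u_0)-\alpha'j(u')\ge0$. \hfill$\square$

\begin{prop}\label{prop:width}
The minimal width of $K_1$ equals $1$.
\end{prop}

\emph{Proof:} The width in the direction $(0,0,1)$ is $1$. It remains to prove that $p_1(u)+p_1(\tilde u)\ge1$ for $u\in\Omega$, and we may assume $\xi\le\eta$.

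If $\beta\le\phi_1$, then $\xi\le\eta\le\sin\phi_1$. The curve $\Gamma$ contains the points $(\xi,0,\sqrt{1-\xi^2}-\frac12)$ and $(\eta,0,\sqrt{1-\eta^2}-\frac12)$. Their scalar products with $u$ and $\tilde u$, respectively, give
\[ p_1(u)+p_1(\tilde u)\ge\xi^2+\eta^2+z\big(\sqrt{1-\xi^2}+\sqrt{1-\eta^2}-1\big). \]
The right-hand side is at least $\xi^2+\eta^2+z^2=1$, because
\[ \big(\sqrt{1-\xi^2}+\sqrt{1-\eta^2}\big)^2=1+z^2+2\sqrt{z^2+\xi^2\eta^2}\ge(1+z)^2 . \]

If $\beta\ge\phi_1$, we use $p_1(\tilde u)\ge v\cdot\tilde u=\tilde v\cdot u$, which gives
\[ p_1(u)+p_1(\tilde u)\ge1-q(u)+\psi(u). \]
For $\beta\le\phi_2$ this is at least $1$ by \eqref{qneg}. For $\beta>\phi_2$ it is at least $1$ since $\psi=\max(q,0)$ there. \hfill$\square$

\section{Computation of the area}\label{sec:area}

The estimates below use convexity and the values of elementary functions at three points:
\[
\begin{array}{c|ccc}
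\phi&\tau&y&r\\\hline
0&\sqrt2&1&\sqrt3\\
0.1&\approx1.307315&\approx1.136190&\approx1.645926\\
\phi_1&\approx1.052856&\approx1.375316&\approx1.452069
\end{array}
\]
On $[0,\phi_1]$ we have $r^2>2$, and differentiation gives
\begin{equation}\label{rder}
r''=4r^{-3}-r<0,\qquad r'''=-(12r^{-4}+1)r',\qquad r''''=48r^{-5}r'^2-(12r^{-4}+1)r''>0 .
\end{equation}

\subsection{The body without the patches}

\begin{prop}\label{prop:K0}
We have
\begin{equation}\label{areaK0}
\A(K_0)=\frac{\sqrt3}2+6\int_0^{\phi_1}\Big(\tau-\frac1{\sqrt2}\Big)r\,d\phi+3\ell\Big(\tau(\phi_1)-\frac1{\sqrt2}\Big)r(\phi_1)<2.8104 .
\end{equation}
\end{prop}

\emph{Proof:} By the equality case of \eqref{chamber}, the face of $K_0$ with normal $u\in\Omega$ is the convex hull of the images of the corresponding face of $\Gamma$ under the stabilizer of $u$. For $u\notin\Pi$ this face lies in $\Gamma$, so such normals contribute no area.

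The normal $\tilde v/|\tilde v|$ gives an equilateral triangle of side $1/\sqrt2$. Its four copies have total area $\sqrt3/2$.

The other normals in $\Pi$ give the cylindrical strip swept by the segments joining the points of $\Gamma$ to their mirror images in $\Pi$. There are $12$ such strips. At the point of the arc with parameter $\phi$, the segment has length $\tau-1/\sqrt2$, and the unit tangent of $\Gamma$ projects onto $\Pi$ with length $\sqrt{1-y^2/4}=r/2$. Along the straight part of $\Gamma$, the length of the segment decreases linearly to zero. This proves the formula.

Since $dy=\tau\,d\phi$,
\[ \int_0^{\phi_1}\tau r\,d\phi=\Big[\frac y2\sqrt{4-y^2}+2\arcsin\frac y2\Big]_{1}^{y(\phi_1)}<0.60183 . \]
The remainder in the trapezoidal rule with endpoint correction is $\phi_1^5\,r''''(\zeta)/720$ for some $\zeta\in[0,\phi_1]$. It is positive by \eqref{rder}, so
\[ \int_0^{\phi_1}r\,d\phi\ge\frac{\phi_1}2\big(r(0)+r(\phi_1)\big)+\frac{\phi_1^2}{12}\big(r'(0)-r'(\phi_1)\big)>0.48208 . \]
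The three terms in \eqref{areaK0} are thus less than $0.86603$, $1.56570$ and $0.37865$. \hfill$\square$

\subsection{The cost of the patches}

\begin{prop}\label{prop:K1}
We have $\A(K_1)-\A(K_0)<0.0394$.
\end{prop}

\emph{Proof:} \emph{Step 1: an exact formula.} Extend $\psi$ to $\Sp$ as the $G$-invariant Lipschitz function $p_1-p_0$. By Property \ref{prop:area},
\[ \A(K_1)-\A(K_0)=\D(p_1,\psi)+\D(p_0,\psi). \]
Each term is $24$ times an integral over $\Omega$, to which we apply Green's formula.

In the first term $p_1$ may be replaced by $P=1-\tilde v\cdot u$, since the two agree on $U$. We have $(\Delta+2)P=2$. The normal derivative of $P$ vanishes on the sides of $\Omega$ lying in $\{\xi=0\}$ and $\Pi$, and $\psi$ vanishes on the third side. Hence
\[ \D(p_1,\psi)=24\iint_\Omega\psi\cos\beta\,d\beta\,d\phi . \]

For the second term, $(\Delta+2)p_0\,du=(g''+g)\,d\phi\,d\beta$ inside $\Omega$. The measure $g''+g$ is Lebesgue measure on $[0,\phi_1]$ plus a point mass $\ell$ at $\phi_1$. The inward normal derivative of $p_0$ on a side of $\Omega$ is the distance from the support point on $\Gamma$ to the plane of that side. It vanishes except on the part $\phi<\phi_1$ of the side in $\Pi$. There it equals $\frac12(\tau-1/\sqrt2)$, and the length element is $2r^{-2}d\phi$.

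Altogether $\A(K_1)-\A(K_0)=I_1+I_2+I_3$, where
\begin{align*}
I_1&=12\int_0^{\phi_1}\psi(\phi,\beta_*)\,\frac{\tau-1/\sqrt2}{r^2}\,d\phi,\\
I_2&=24\int_0^{\phi_1}\int_{\phi_2}^{\beta_*}\psi\,\big(\cos\beta+\tfrac12\big)\,d\beta\,d\phi,\\
I_3&=12\ell\int_{\phi_2}^{\beta_*(\phi_1)}\psi(\phi_1,\beta)\,d\beta+24\iint_{U\cap\{\phi>\phi_1\}}\psi\cos\beta\,d\beta\,d\phi .
\end{align*}
Note that $\beta_*>\phi_2$ on $[0,\phi_1]$, since $\tan\phi_2<1.02<\tau(\phi_1)$.

\emph{Step 2: the term $I_1$.} On $[0,\phi_1]$ we have $q(\phi,\beta_*)=Q/r$, with
\[ Q=r-a\tau-1+0.12\cos\phi . \]
By \eqref{rder} and $\tau/r>1/\sqrt2>a$,
\[ Q'''=y\big((12r^{-4}+1)\tau/r-a\big)+0.12\sin\phi>0 . \]
Thus $Q$ is first concave and then convex. We have
\[ Q(0.1)\approx0.062774,\qquad Q'(0.1)\approx-0.303835,\qquad Q''(0.1)<-0.16 .\]
The tangent line at $0.1$ therefore lies above $Q$ on the concave part. At $\phi_1$ it exceeds $0.0014$, while $Q(\phi_1)\approx0.000835$. So it also lies above $Q$ on the convex part. Consequently, on $[0,\phi_1]$,
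\[ \max(Q,0)\le T(\phi):=0.0932-0.3038\,\phi . \]
The function $(\tau-1/\sqrt2)(1+\tau^2)^{-3/2}$ of $\tau>0$ is largest at $\tau=\sqrt2$, where it equals $1/(3\sqrt6)$. Since $\int_0^{\phi_1}T\,d\phi<0.0143$,
\[ I_1\le\frac{12}{3\sqrt6}\cdot0.0143<0.0234 . \]

\emph{Step 3: the term $I_2$.} For fixed $\phi\le\phi_1$, the function $q$ is convex in $\beta$. It is nonpositive at $\phi_2$ and at most $T/r$ at $\beta_*$. Hence
\[ \int_{\phi_2}^{\beta_*}\psi\,d\beta\le\frac{(\beta_*-\phi_2)\,T}{2r}. \]
The function $\beta_*$ is concave, because $\beta_*'=-y/r^2$ is decreasing. We have $\beta_*(0.1)\approx0.917810$ and $\beta_*'(0.1)\approx-0.419402$. The function $1/r$ is convex by \eqref{rder}. Bounding the former by its tangent and the latter by its chord,
\begin{equation}\label{beta}
\beta_*-\phi_2\le0.1653-0.419\,\phi,\qquad 1/r\le0.5774+0.369\,\phi .
\end{equation}
The product of the right-hand sides is at most $0.0955-0.18\,\phi$. Finally $\cos\beta+\frac12<1.2007$ for $\beta\ge\phi_2$. Therefore
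\[ I_2\le12\cdot1.2007\int_0^{\phi_1}(0.0955-0.18\,\phi)\,T\,d\phi<14.41\cdot0.001103<0.0159 . \]

\emph{Step 4: the term $I_3$.} Consider a point of $U$ with $\phi\ge\phi_1$. There $\tau(\phi)>1$, so $\sin\phi<\frac13$ and $\phi-\phi_1<0.04$. Also $\beta-\phi_2\le\beta_*(\phi_1)-\phi_2<0.04$ by \eqref{beta}. The monotonicity of $\gamma$ and the convexity of $q$ in $\beta$ give
\[ q(\phi,\beta)\le q(\phi_1,\beta)\le Q(\phi_1)/r(\phi_1)<0.0006 .\]
Thus $I_3\le0.0006\cdot0.04\cdot(12\ell+24\cdot0.04)<0.0001$. Adding the three estimates finishes the proof. \hfill$\square$

\medskip
Properties \ref{prop:width}, \ref{prop:K0} and \ref{prop:K1} give $w(K_1)=1$ and $\A(K_1)<2.8104+0.0394$. We have proved the following.

\begin{thm}\label{thm:upper}
The convex body $K_1$ has minimal width $1$ and surface area less than $2.85$.
\end{thm}

\begin{rem}\rm
Simpson's rule applied to the exact formulas above gives about $2.8456$ for $\A(K_1)$. If $b$ is replaced by $1/\sqrt3-1/6$, and $0.88$ by $b+\frac12$, the patches disappear and $K_0$ becomes Heil's body, for which the formula in \eqref{areaK0} gives about $2.93$. These two values are not certified and are not used in any proof.
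\end{rem}

\section{Applications}\label{sec:applic}

\subsection{Bodies of constant width}

Nishioka \cite[Theorem 1]{nishioka} proved that a convex body of constant width $1$ in $\R^3$ has volume $V\ge4\pi/33$. This is enough to separate the two width constraints.

\begin{thm}\label{thm:cw}
The infimum of the surface area among bodies of constant width $1$ in $\R^3$ is strictly larger than $\A^*$. In particular, no body of constant width solves Problem \ref{pb}.
\end{thm}

\emph{Proof:} For a body of constant width $1$, Blaschke's relation reads $\A=2V+2\pi/3$ (see \cite{kw}). Hence $\A\ge10\pi/11>2.855$, whereas $\A^*<2.85$ by Theorem \ref{thm:upper}. A larger constant width only increases this lower bound. \hfill$\square$

\medskip
The bound $V\ge0.41275$ of Jiang \cite{jiang} shows in the same way that the gap exceeds $0.069$.

\subsection{The parametric method}

Let $\A_N$ be the least area among convex bodies with $w\ge1$ whose support function is a combination of the first $N$ spherical harmonics. Convexity and width are imposed here in all directions. Bodies with finite expansions are dense \cite[Section 3.4]{schneider}, and the width can be restored by scaling. Therefore $\A_N\to\A^*$, as in \cite[Theorem 2]{ab}. Theorems \ref{thm:lower} and \ref{thm:upper} then give
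\[ 2.673<\A_N<2.85\qquad\text{for all large }N .\]
In particular, the values computed in \cite{oudet} and \cite{ab}, which agree to within $0.01$, both exceed $\A^*$ by more than $0.065$.

\section{Conclusions}

The least surface area of a convex body of minimal width one in $\R^3$ lies in the interval $[40\pi/47,\,2.85)$. The ratio of the endpoints is below $1.07$, compared with $1.26$ for the earlier values $4/\sqrt3$ and $2.9154$. We have not determined $\A^*$, and we do not claim that $K_1$ is a minimizer. We do not expect the lower bound to be sharp. Its proof places the origin at the Steiner point, although \eqref{chak} allows any origin, and an analogue of Property \ref{prop:point} with a smaller constant for another center would improve Theorem \ref{thm:lower} directly.

\end{document}
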